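\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Minimum Singular Value of Generalized\\ Random Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum eigenvalue $\lambda_1$ of $\V^*\V$, where $\V=N^{-1/2}(z_q^{k_p})$ is an $N\times N$ matrix with i.i.d. uniform nodes $z_q$ on the unit circle and distinct integer exponents $k_p$. For consecutive exponents, Tucci and Whiting bounded $\lambda_1$ from above on the scale $\exp(-C\sqrt N)$. We prove a converse for every set of exponents in $[0,M]$, $M\geq N$, namely $\E\log(1/\lambda_1)\leq C\sqrt N\log N\log M$. Among exponents of polynomial size, consecutive ones therefore maximize $\E\log(1/\lambda_1)$ up to a factor $O(\log^2N)$. We also sharpen the upper bound and extend it to unions of $W$ blocks of consecutive integers. If $W$ is fixed and the lengths of the blocks and of the gaps are all of order $N$, we show that the new bound is exact to leading order: $W\log(1/\lambda_1)/(2\pi\sqrt N)$ converges in distribution to the range of the Brownian bridge. The case $W=1$ is the classical random Vandermonde matrix.
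\end{abstract}

\section{Introduction}

The minimum singular value of a large random matrix measures the stability of the associated linear system. For a square matrix with i.i.d. entries it is, under mild assumptions, only polynomially small in the dimension \cite{TaoVu}. Structured ensembles, whose $N^2$ entries depend on just $N$ independent variables, can behave very differently. This paper is concerned with one such ensemble.

Let $\Lambda=\{k_1<\dots<k_N\}$ be a set of non--negative integers, which may depend on $N$, and let the nodes $z_1,\dots,z_N$ be i.i.d. and uniform on the unit circle. The {\em generalized random Vandermonde matrix} with exponents $\Lambda$ is
\begin{equation}\label{eq:V}
\V:=\frac1{\sqrt N}\begin{pmatrix}z_1^{k_1}&\dots&z_N^{k_1}\\ \vdots&\ddots&\vdots\\ z_1^{k_N}&\dots&z_N^{k_N}\end{pmatrix}.
\end{equation}
We write $\lambda_1$ for the minimum eigenvalue of $\V^*\V$, so that the minimum singular value of $\V$ is $\sqrt{\lambda_1}$. The classical matrix has $\Lambda=\{0,\dots,N-1\}$. Inverting $\V$ amounts to recovering a signal with spectrum $\Lambda$ from the least possible number of random samples. A case of particular interest in signal processing is that of multiband signals, where $\Lambda$ is a union of a few {\em blocks} of consecutive integers.

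The limit moments of the classical matrix were found by Ryan and Debbah \cite{RD}, and the existence of its limit eigenvalue distribution was proved by Tucci and Whiting \cite{TW0}. In \cite{TW}, Tucci and Whiting considered the matrices (\ref{eq:V}) and studied their moments. The main theorem of that paper concerns the classical matrix only. It rests on the inequality
\begin{equation}\label{eq:TW}
\lambda_1\leq\frac{4N^2}{\max_{|z|=1}|P(z)|^2},\qquad P(z):=\prod_{j=1}^N(z-z_j),
\end{equation}
and states that $\lambda_1\leq4N^2\exp(-C\epsilon\sqrt N)$ with probability at least $1-\epsilon$ for large $N$. The limit law of $N^{-1/2}\log\max|P|$ is treated in \cite{TW2}.

For deterministic nodes, Shah and Urschel \cite[Theorem 1.5]{SU} express the exponential rate of the condition number as the range of a logarithmic potential. Their error term is of order at least $\sqrt N\log N$ for i.i.d. uniform nodes, so it does not resolve the scale considered here. Both \cite{TW} and \cite{SU} use the product formula for Lagrange polynomials, which is lost once $\Lambda$ has gaps. For general $\Lambda$, applying the Tur\'an--Nazarov inequality \cite{Naz} to each column gives only a lower bound of the form $\exp(-CN\log N)$.

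Our first result is a converse to the theorem of Tucci and Whiting that assumes no structure on the exponents. We show in Theorem \ref{thm:all} that for every $\Lambda\subset[0,M]$ with $M\geq N\geq16$,
\begin{equation}\label{eq:intro1}
\E\log\frac1{\lambda_1}\leq C\sqrt N\,\log N\,\log M
\end{equation}
where $C$ is an absolute constant. The classical matrix shows that the power $\sqrt N$ cannot be lowered. In particular, $\lambda_1\geq\exp(-N^{1/2+o(1)})$ with high probability whenever $\log M=N^{o(1)}$. This covers every sequence of polynomial growth, such as the sequences $k_p=p^a$ mentioned in \cite{TW}.

We then strengthen the upper bound itself. In Theorem \ref{thm:upper} we prove that if $\Lambda$ is a union of $W$ blocks, then
\begin{equation}\label{eq:intro2}
\lambda_1\leq\frac{4N^2}{\min_j|y-z_j|^2}\,\Big|\frac{P(y)}{P(x)}\Big|^{2/W}
\end{equation}
for all points $x,y$ of the circle other than the nodes. For $W=1$ and random nodes this gains a second factor of order $\exp(-C\sqrt N)$ over (\ref{eq:TW}), because it uses the small values of $|P|$ as well as the large ones.

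Finally, we prove in Theorem \ref{thm:limit} that (\ref{eq:intro2}) determines $\log\lambda_1$, with high probability, up to a power of $\log N$. Here $W$ is fixed and the blocks and gaps have lengths of order $N$. Under these assumptions, for every $x>0$,
\begin{equation}\label{eq:intro3}
\lim_{N\to\infty}\PP\Big(\lambda_1\leq\exp\big(-2\pi x\sqrt N/W\big)\Big)=2\sum_{n=1}^\infty(4n^2x^2-1)e^{-2n^2x^2}.
\end{equation}
The limit depends on the number of blocks but not on their lengths or positions. The number of bands is known to play a similar role for the eigenvalue transition of time and band limiting operators; see \cite{LW} and \cite{GHM}.

In place of an explicit inverse, the proofs use a rescaling of the Lagrange polynomials in which differentiation is a matrix of polynomial norm. Two further ideas are adapted from elsewhere. Estimating sparse polynomials through their logarithmic derivatives goes back to Nazarov \cite{Naz}. Improving a set by intersecting or joining it with its translates is the idea behind Hamidoune's isoperimetric method \cite{Ham}, which we apply to Toeplitz determinants.

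Section \ref{sec:prelim} contains notation and two estimates for polynomials. The rescaling is constructed in Section \ref{sec:inverse}. In Section \ref{sec:all} we prove (\ref{eq:intro1}). In Section \ref{sec:blocks} we prove (\ref{eq:intro2}) and (\ref{eq:intro3}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Lagrange Polynomials}

Let $\T$ be the unit circle and $\mu$ the uniform probability measure on it. Integrals and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ of functions refer to $(\T,\mu)$, and $\osc f:=\max_\T f-\min_\T f$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. We put $\partial:=z\,d/dz$, which equals $-i\,d/d\theta$ at $z=e^{i\theta}$, and $\partial_j:=z_j\,\partial/\partial z_j$. The letter $C$ denotes a positive constant that may change from line to line. It is absolute except in Section \ref{sec:sharp}. Throughout, $\Lambda\subset[0,M]$ and $M\geq N\geq16$.

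For vectors $v_1,\dots,v_r$, let $\vol(v_1,\dots,v_r)$ be the square root of their Gram determinant. It is the product of the singular values of the matrix with these rows. By the Cauchy--Binet formula it is also the Euclidean norm of the list of $r\times r$ minors, and by Hadamard's inequality it is at most $\prod\|v_i\|$.

For a finite set $A\subset\Z$, let $\cP_A$ be the span of $\{z^k:k\in A\}$. Given a positive continuous function $w$, let $\TT_A(w)$ be the Gram matrix of these monomials in $L^2(w\,d\mu)$.

Let $X(z)$ be the column vector $(z^k)_{k\in\Lambda}$ and let $D:=\det(X(z_1),\dots,X(z_N))$. This is a non--zero polynomial in the nodes, so $\V$ is almost surely invertible. The Lagrange polynomials $\ell_j\in\cP_\Lambda$ are defined by $\ell_j(z_i)=\delta_{ij}$. By Cramer's rule, $\ell_j(z)$ is obtained by replacing $z_j$ with $z$ in $D$ and dividing by $D$. The coefficients of $\ell_j$ form the $j$--th row of $(\sqrt N\,\V)^{-1}$, and the columns of $\V$ are unit vectors. Hence
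\begin{equation}\label{eq:HS}
1\leq\frac1{\lambda_1}\leq N\sum_{j=1}^N\|\ell_j\|_2^2 .
\end{equation}

\subsection{Logarithmic Derivatives}

\begin{lemma}\label{lem:logder}
If $f$ is a quotient of two non--zero polynomials of degree at most $M$, then $\int|\partial f/f|^{1/2}\leq4M$.
\end{lemma}

\begin{proof}
On $\T$ we have $|\partial f/f|^{1/2}\leq\sum_a|z-a|^{-1/2}$, where $a$ runs over at most $2M$ zeros and poles. Also $|z-a|\geq|\sin(\arg z-\arg a)|$, and the mean of $|\sin\theta|^{-1/2}$ is at most $2$.
\end{proof}

We often combine this with the following consequence of Jensen's inequality. If random variables $R_1,\dots,R_n$ satisfy $\E|R_j|^{1/2}\leq4M$, then
\begin{equation}\label{eq:jensen}
\E\log\sum_j|R_j|\leq2\,\E\log\sum_j|R_j|^{1/2}\leq2\log(4Mn).
\end{equation}

The next Lemma is an inequality of Tur\'an--Nazarov type. Unlike the inequalities in \cite{Naz} it depends on the degree, and this allows a short proof.

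\begin{lemma}\label{lem:remez}
Let $L\geq3$, let $A\subset[0,L-1]$ be a set of $n$ integers, and let $E\subset\T$ have measure $\mu(E)=1-\epsilon\geq1/L$. Then for every $p\in\cP_A$,
$$
\int_E|p|^2\geq L^{-C(1+n\epsilon)}\|p\|_2^2 .
$$
\end{lemma}

\begin{proof}
Assume $\|p\|_2=1$ and let $k:=\min(n,\lceil2n\epsilon\rceil+1)$. Remove from $E$ the points where $|\partial^{j+1}p|>L^{10}|\partial^jp|$ for some $0\leq j<k$, and call the remaining set $E'$. By Lemma \ref{lem:logder} and Markov's inequality, the removed set has measure at most $4L^{-3}\leq1/(2L)$. For a polynomial $q$ of degree less than $k$, let $|q|_1$ be the sum of the moduli of its coefficients. Then
\begin{equation}\label{eq:krylov}
|q(\partial)p|\leq L^{10k}\,|q|_1\,|p|\quad\text{on }E'.
\end{equation}
Write $p=\sum_{i=1}^n c_iz^{\kappa_i}$ with $|c_1|\geq|c_2|\geq\dots$, so that $|c_1|\geq L^{-1/2}$. Let $q_1,\dots,q_k$ be the polynomials of degree less than $k$ with $q_i(\kappa_j)=\delta_{ij}$ for $j\leq k$. Since the $\kappa_j$ are distinct integers, $|q_i|_1\leq L^k$ and $|q_i|\leq L^k$ on $[0,L]$.

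Suppose that $k=n$ or $|c_k|\leq L^{-k-3}$. Then $|q_1(\partial)p|\geq L^{-1/2}-L^{-2}\geq1/L$ on $\T$. The claim follows from (\ref{eq:krylov}) and $\mu(E')\geq1/(2L)$.

Otherwise, the functions $q(\partial)p$ with $\deg q<k$ form a $k$--dimensional subspace of $\cP_A$. The non--negative quadratic form $\int_{\T\setminus E'}|f|^2$ has trace $n\mu(\T\setminus E')\leq n\epsilon+1/2\leq k/2$ on $\cP_A$. Hence some $f=q(\partial)p$ with $\|f\|_2=1$ satisfies $\int_{E'}|f|^2\geq1/2$. The coefficients of $f$ are at most $1$ in modulus, so $|q(\kappa_i)|\leq L^{k+3}$ for $i\leq k$, and therefore $|q|_1\leq kL^{2k+3}$. The claim again follows from (\ref{eq:krylov}).
\end{proof}

\section{Confluent Determinants and the Inverse of a Generalized Vandermonde Matrix}\label{sec:inverse}

\subsection{Confluent Determinants}

For $0\leq m\leq N/2$, consider the determinant with $m$ double nodes and $N-2m$ simple nodes,
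$$
D_m:=\det\big(X(z_1),\partial X(z_1),\dots,X(z_m),\partial X(z_m),X(z_{m+1}),\dots,X(z_{N-m})\big),
$$
and let $\psi_m:=\E\log|D_m|$. The polynomial $D_m$ has integer coefficients. It is non--zero, because its lexicographically largest monomial comes from a single term of the Laplace expansion: the one that gives the two largest exponents to $z_1$, the next two to $z_2$, and so on. Jensen's formula, applied to one variable at a time, and Hadamard's inequality give
\begin{equation}\label{eq:psi}
\psi_m\geq0,\qquad\psi_0\leq\tfrac N2\log N .
\end{equation}
Thus the average of the differences $\psi_m-\psi_{m+1}$ is at most $C\log N$. We need a similar bound for the first difference, and we obtain it from an approximate concavity in $m$.

\begin{lemma}\label{lem:confluent}
We have $\psi_0-\psi_1\leq C\log M$.
\end{lemma}

\begin{proof}
Fix $m<N/8$ and put $n:=N-2m-2$. Take $m$ double nodes and $n$ simple nodes $\xi_1,\dots,\xi_n$, all independent and uniform. They supply $N-2$ columns. For $x,y\in\C^N$, let $[x,y]$ be the determinant of $x$, $y$ and these columns. Almost surely this is a non--zero alternating form on the two--dimensional quotient of $\C^N$ by the span of the columns.

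Take further independent uniform points $\zeta_0,\dots,\zeta_n$, and put $x_i:=\partial X(\xi_i)$, $y_j:=X(\zeta_j)$ and $y_j':=\partial X(\zeta_j)$. Counting double nodes, we find for $i\neq i'$ and $j\neq j'$ that
\begin{equation}\label{eq:brackets}
\begin{gathered}
\E\log|[y_j,y_{j'}]|=\psi_m,\qquad\E\log|[x_i,x_{i'}]|=\psi_{m+2},\\
\E\log|[x_i,y_j]|=\E\log|[y_j,y_j']|=\psi_{m+1}.
\end{gathered}
\end{equation}
For $1\leq i,j\leq n$, the Pl\"ucker relation gives
$$
R_{ij}:=\frac{[y_0,y_j']}{[y_0,y_j]}-\frac{[x_i,y_j']}{[x_i,y_j]}=\frac{[x_i,y_0]\,[y_j,y_j']}{[y_0,y_j]}\cdot\frac1{[x_i,y_j]} .
$$
The first expression is the logarithmic derivative of $\zeta\mapsto[y_0,X(\zeta)]/[x_i,X(\zeta)]$ at $\zeta_j$, and this function does not depend on $\zeta_j$. Put $\beta:=2\log(4MN)$. Since $|\det(R_{ij})|\leq\prod_i\sum_j|R_{ij}|$, Lemma \ref{lem:logder} and (\ref{eq:jensen}) give $\E\log|\det(R_{ij})|\leq n\beta$.

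The second expression lets us evaluate the same expectation by Cauchy's formula
$$
\det\Big(\frac1{[x_i,y_j]}\Big)=\pm\frac{\prod_{i<j}[x_i,x_j]\,[y_i,y_j]}{\prod_{i,j}[x_i,y_j]} .
$$
Using (\ref{eq:brackets}) we obtain
$$
\binom n2(\psi_{m+2}-2\psi_{m+1}+\psi_m)+n(\psi_{m+1}-\psi_m)\leq n\beta .
$$
With $\delta_m:=\psi_m-\psi_{m+1}+\beta$, this reads $\frac{n-1}2(\delta_m-\delta_{m+1})\leq\delta_m$, that is,
$$
\delta_{m+1}\geq\frac{N-2m-5}{N-2m-3}\,\delta_m .
$$
We may assume that $\delta_0>0$. Then $\delta_m\geq\frac{N-2m-3}{N-3}\delta_0\geq\delta_0/2$ for $m<m_0:=\lceil N/8\rceil$. Summing over these $m$ and using (\ref{eq:psi}),
$$
\tfrac12m_0\delta_0\leq\psi_0-\psi_{m_0}+m_0\beta\leq\tfrac N2\log N+m_0\beta .
$$
Hence $\delta_0\leq8\log N+2\beta$.
\end{proof}

\subsection{Rescaling the Lagrange Polynomials}

Define the weights $w_1:=1$ and $w_j:=|(\partial\ell_1)(z_j)|$ for $j\geq2$. For $j\geq 2$, Cramer's rule expresses $w_j$ as the modulus of a determinant with one double node, divided by $|D|$. So $w_j>0$ almost surely and
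\begin{equation}\label{eq:w}
\E\log w_j=\psi_1-\psi_0\geq-C\log M .
\end{equation}
Define a row vector and a positive function by
\begin{equation}\label{eq:K}
r(z):=\big(w_1\ell_1(z),\dots,w_N\ell_N(z)\big),\qquad K(z):=\|r(z)\|^2 .
\end{equation}
Note that $K(z_j)=w_j^2$. Let $d_{ij}:=(\partial\ell_j)(z_i)$ and let $\B$ be the matrix with entries $B_{ij}:=d_{ij}w_j/w_i$. Since $\partial$ preserves $\cP_\Lambda$, we have $\partial\ell_j=\sum_id_{ij}\ell_i$. Therefore
\begin{equation}\label{eq:ode}
\partial r=r\B,\qquad|\partial\log K|\leq2\|\B\|\quad\text{on }\T .
\end{equation}

\begin{prop}\label{prop:weights}
We have $\E\|\B\|^{1/4}\leq4MN^2$. Moreover, the function $g:=\int\log K-\log K$ satisfies
$$
\E\log\det\TT_\Lambda(e^g)\leq CN\log M .
$$
\end{prop}

\begin{proof}
Differentiate the relations $\ell_1(z_i)=\delta_{1i}$ with respect to the node $z_j$. This shows that $\partial_j\ell_1\in\cP_\Lambda$ equals $-d_{j1}$ at $z_j$ and vanishes at the other nodes. Hence
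\begin{equation}\label{eq:variation}
\partial_j\ell_1(z)=-d_{j1}\,\ell_j(z),\qquad\text{and so}\qquad\partial_jd_{i1}=-d_{j1}d_{ij}\quad(i\neq j).
\end{equation}
It follows that $|B_{ij}|=|\partial_jd_{i1}/d_{i1}|$ for distinct $i,j\geq2$, and that $|B_{1j}|=|d_{11}|\,|\partial_jd_{11}/d_{11}|$ for $j\geq2$. The remaining entries are $B_{jj}=d_{jj}=\partial_jD/D$ and, for $i\geq2$, $|B_{i1}|=1$. For $i\neq j$, the quantity $d_{i1}$ is almost surely a quotient of non--zero polynomials of degree at most $M$ in $z_j$. Lemma \ref{lem:logder}, with the Cauchy--Schwarz inequality for the first row, gives $\E|B_{ij}|^{1/4}\leq4M$ in every case. Summing over the entries proves the first claim.

By (\ref{eq:variation}), for a fixed $z\in\T$,
$$
K(z)=|\ell_1(z)|^2\Big(1+\sum_{j\geq2}\Big|\frac{\partial_j\ell_1(z)}{\ell_1(z)}\Big|^2\Big).
$$
Cramer's rule gives $\E\int\log|\ell_1|=\psi_0-\psi_0=0$. Hence $\E\int\log K\leq4\log(4MN)$ by Lemma \ref{lem:logder} and (\ref{eq:jensen}).

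The Gram matrix of the functions $w_j\ell_j$ in $L^2(K^{-1}d\mu)$ has trace $1$, so its determinant is at most $N^{-N}$. This determinant equals $|D|^{-2}\det\TT_\Lambda(1/K)\prod_jw_j^2$, and $|D|^2\leq N^N$. Therefore
$$
\log\det\TT_\Lambda(e^g)=N\int\log K+\log\det\TT_\Lambda(1/K)\leq N\int\log K-2\sum_j\log w_j .
$$
The second claim now follows from (\ref{eq:w}).
\end{proof}

\section{Minimum Eigenvalue for Arbitrary Exponents}\label{sec:all}

By Proposition \ref{prop:weights}, the logarithm of a Toeplitz determinant with symbol $e^g$ is of order $N\log M$. For an interval of exponents, the strong Szeg\H o theorem suggests that this logarithm is at least quadratic in the size of $g$. We now prove a bound of this kind for an arbitrary set of exponents.

\subsection{Toeplitz Determinants}

In this subsection $g$ is a fixed real continuous function with $\int g=0$. We put
$$
a:=\tfrac12\int|g|,\qquad\Phi(A):=\log\det\TT_A(e^g),\qquad b(A):=\min_{t\in\Z\setminus\{0\}}|A\setminus(A+t)| .
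$$
The function $\Phi$ is invariant under translations of $A$. By the Hadamard--Fischer inequality \cite{HJ},
\begin{equation}\label{eq:submod}
\Phi(A\cap A')+\Phi(A\cup A')\leq\Phi(A)+\Phi(A').
\end{equation}

\begin{lemma}\label{lem:layers}
For every finite non--empty $A\subset\Z$ we have $\Phi(A)\geq0$ and $\Phi(A)\geq b(A)(a-1)$. If all the eigenvalues of $\TT_A(e^g)$ are at least $e^\gamma$, then also
$$
\Phi(A)\geq|A|\Big(\int(\gamma-g)_+-1\Big).
$$
\end{lemma}

\begin{proof}
Let $e^{\gamma_i}$ be the eigenvalues, let $\sigma(s):=1/(1+e^{-s})$, and put $h_s:=\sigma(s-g)$. Since $1/h_s=1+e^{-s}e^g$,
$$
\Delta(s):=\Tr\big(\TT_A(h_s)-\TT_A(1/h_s)^{-1}\big)=\sum_i\int\big(\sigma(s-g)-\sigma(s-\gamma_i)\big)\,d\mu .
$$
Hence $\int_{\mathbb R}\Delta(s)\,ds=\sum_i\gamma_i=\Phi(A)$.

Write the operator of multiplication by $h_s$ in blocks $H_{ij}$ with respect to $L^2=\cP_A\oplus\cP_A^\perp$. By the Schur complement formula, $\Delta(s)=\Tr(H_{12}H_{22}^{-1}H_{21})$. Since $0<h_s\leq1$, this gives
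\begin{equation}\label{eq:poincare}
\Delta(s)\geq\Tr(H_{12}H_{21})=\sum_{t\neq0}|\hat h_s(t)|^2\,|(A+t)\setminus A|\geq\frac{b(A)}2\iint\big(h_s(x)-h_s(y)\big)^2 .
\end{equation}
In particular $\Delta\geq0$, and so $\Phi(A)\geq0$.

For $u,v\in[0,1]$ we have $(u-v)^2\geq|u-v|-u(1-u)-v(1-v)$. As $\sigma(1-\sigma)=\sigma'$, it follows that $\int_{\mathbb R}(h_s(x)-h_s(y))^2ds\geq|g(x)-g(y)|-2$. Moreover $\iint|g(x)-g(y)|\geq\int|g|=2a$. Integrating (\ref{eq:poincare}) over $s$ proves the second claim. The third follows from
$$
\Phi(A)\geq\int_{-\infty}^\gamma\Delta(s)\,ds=|A|\int\log(1+e^{\gamma-g})-\sum_i\log(1+e^{\gamma-\gamma_i}),
$$
because each term of the last sum is at most $\log2$.
\end{proof}

The next Lemma replaces $\Lambda$ by a set that either has a prescribed size or is far from all of its translates. Such sets play the part of the atoms in \cite{Ham}.

\begin{lemma}\label{lem:atom}
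Let $S>0$ satisfy $S\geq\Phi(\Lambda)$, and let $1\leq n\leq N$. There is a set $A\subset\Z$ of diameter at most $N^{45}M$, with $|A|\geq n$ and $\Phi(A)\leq2S$, such that $|A|<2n$ or $b(A)>|A|/4$.
\end{lemma}

\begin{proof}
Let $F(A):=\Phi(A)/S+\log|A|/\log N$. Then $F\geq0$ and $F(\Lambda)\leq2$. Start from $A=\Lambda$, and suppose that the current set has $|A|\geq2n$ and $b(A)\leq|A|/4$.

The function $t\mapsto|A\setminus(A+t)|$ is subadditive and equals $|A|$ for large $|t|$. Running through the multiples of a minimizer, we find $t$ with
$$
|A|/4<|A\setminus(A+t)|\leq|A|/2 .
$$
The sets $A\cap(A+t)$ and $A\cup(A+t)$ both have at least $n$ elements, and the product of their cardinalities is at most $\frac{15}{16}|A|^2$. By (\ref{eq:submod}), for one of them the value of $F$ is at most $F(A)-1/(32\log N)$. We replace $A$ by that set. Since $A$ meets $A+t$, the diameter at most doubles.

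The procedure stops after at most $64\log N$ steps, and $2^{64\log N}\leq N^{45}$. The final set has $F(A)\leq 2$, so $\Phi(A)\leq2S$.
\end{proof}

\begin{prop}\label{prop:szego}
Suppose that $|\partial g|\leq2L$ on $\T$, where $L\geq M$, and let $S:=\Phi(\Lambda)+N\log L$. Then
$$
\max g-\log\lambda_{\min}\big(\TT_\Lambda(e^g)\big)\leq C\Big(\sqrt{S\log L}\,\log N+\frac SN\Big).
$$
\end{prop}

\begin{proof}
Put $\tau:=\sqrt{S\log L}\geq\log L$ and $T:=\max g\geq0$. Let $\mathcal A$ be the family of non--empty sets of integers with diameter at most $L^{46}$. It contains $\Lambda$ and the sets given by Lemma \ref{lem:atom}. After a translation, Lemma \ref{lem:remez} applies to every $A\in\mathcal A$, with $L^{47}$ in place of $L$. There is an arc $I$ of measure $1/(2\pi L)$ on which $g\geq T-1$. Taking $E=I$ we obtain
\begin{equation}\label{eq:turan}
\log\lambda_{\min}\big(\TT_A(e^g)\big)\geq T-C|A|\log L\qquad(A\in\mathcal A).
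\end{equation}

We first bound $T$. Let $n:=\min(N,\lceil\sqrt{S/\log L}\,\rceil)$ and take $A$ from Lemma \ref{lem:atom}. If $|A|<2n$, then (\ref{eq:turan}) gives $2S\geq|A|(T-Cn\log L)$, and so
\begin{equation}\label{eq:top}
T\leq Cn\log L+CS/n\leq C(\tau+S/N).
\end{equation}
Suppose instead that $b(A)>|A|/4$. If $a\geq2$, Lemma \ref{lem:layers} gives $|A|a\leq16S$. If $a<2$, we replace $A$ by $\Lambda$, for which the same inequality holds. Now compare $\TT_A(e^g)$ with the smaller matrix $\TT_A(e^{\min(g,0)})$. The eigenvalues of the smaller matrix are at most $1$, and their product is at least $e^{-|A|a}$ by Lemma \ref{lem:layers} applied to $\min(g,0)+a$. So the product of the $|A|-n$ smallest eigenvalues of $\TT_A(e^g)$ is at least $e^{-|A|a}$. Each of the other $n$ eigenvalues is at least $e^{T-Cn\log L}$, by interlacing and (\ref{eq:turan}) applied to an $n$--element subset of $A$. Thus $2S\geq n(T-Cn\log L)-16S$, and (\ref{eq:top}) holds in this case too.

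We now bound the minimum eigenvalue. Let $\gamma(n)$ be the largest number $\gamma\leq0$ such that $\lambda_{\min}(\TT_A(e^g))\geq e^\gamma$ for all $A\in\mathcal A$ with $|A|\leq n$. By (\ref{eq:turan}) it is finite, and $\gamma(2)\geq-C\tau$. We claim that
\begin{equation}\label{eq:tail}
\int\big(\gamma(2n)-g\big)_+\leq1+\frac{8S}n\leq\frac{9S}n\qquad(1\leq n\leq N).
\end{equation}
Indeed, take $A$ from Lemma \ref{lem:atom}. If $|A|<2n$, use the third inequality of Lemma \ref{lem:layers}. If $b(A)>|A|/4$, use the second one, noting that the integral in (\ref{eq:tail}) is at most $a$.

The set $E:=\{g\geq\gamma(2n)-\tau\}$ contains $I$, and its complement has measure at most $9S/(n\tau)$ by (\ref{eq:tail}). For $A\in\mathcal A$ with $|A|\leq4n$ and $p\in\cP_A$, Lemma \ref{lem:remez} gives
$$
\int|p|^2e^g\geq e^{\gamma(2n)-\tau}L^{-C(1+S/\tau)}\|p\|_2^2\geq e^{\gamma(2n)-C\tau}\|p\|_2^2 .
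$$
Hence $\gamma(4n)\geq\gamma(2n)-C\tau$. Iterating over $n=1,2,4,\dots$ yields $\gamma(N)\geq-C\tau\log N$. Together with (\ref{eq:top}) this proves the Proposition.
\end{proof}

\subsection{Lower Bound}

We can now prove the first of our main results.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $M\geq N\geq16$, let $\Lambda$ be any set of $N$ integers in $[0,M]$, and let the nodes be i.i.d. and uniform on $\T$. Then
$$
\E\log\frac1{\lambda_1}\leq C\sqrt N\,\log N\,\log M .
$$
Consequently, for every $\epsilon>0$,
$$
\PP\Big(\lambda_1\geq\exp\big(-C\epsilon^{-1}\sqrt N\,\log N\,\log M\big)\Big)\geq1-\epsilon .
$$
\end{theorem}

\begin{proof}
Let $K$, $\B$ and $g$ be as in Proposition \ref{prop:weights}. Put $\kappa:=\exp\int\log K$, so that $Ke^g=\kappa$, and let $e^\gamma$ be the minimum eigenvalue of $\TT_\Lambda(e^g)$. Then
$$
\sum_jw_j^2\|\ell_j\|_2^2\leq e^{-\gamma}\int Ke^g=\kappa e^{-\gamma},\qquad w_j^2=K(z_j)\geq\kappa e^{-\max g}.
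$$
By (\ref{eq:HS}), it follows that $\log(1/\lambda_1)\leq\log N+\max g-\gamma$.

By (\ref{eq:ode}), Proposition \ref{prop:szego} applies with $L:=\max(M,\|\B\|)$. Proposition \ref{prop:weights} and Jensen's inequality give $\E\log L\leq C\log M$ and $\E S\leq CN\log M$. The Cauchy--Schwarz inequality then gives $\E\sqrt{S\log L}\leq C\sqrt N\log M$, which proves the first claim. The second follows from Markov's inequality, since $\log(1/\lambda_1)\geq0$.
\end{proof}

\section{Minimum Eigenvalue for Unions of Blocks}\label{sec:blocks}

In this Section $\Lambda$ is a disjoint union of non--empty blocks $I_1,\dots,I_W$ of consecutive integers. We write $\Pi_a$ for the orthogonal projection of $\cP_\Lambda$ onto $\cP_{I_a}$.

\subsection{The Random Potential}

Let $\eta:=N^{-16}$ and define
$$
u(z):=\log\max(|1-z|,\eta),\qquad U(z):=\sum_{j=1}^Nu(z\bar z_j),\qquad\Omega:=\{z\in\T:\min_j|z-z_j|\geq\eta\}.
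$$
Thus $U=\log|P|$ on $\Omega$. We also need the dyadic pieces of the Fourier series of $\log|P|$,
$$
U_k(z):=-\sum_{j=1}^N\ \sum_{2^k\leq p<2^{k+1}}\frac{\mathrm{Re}\,\big((z\bar z_j)^p\big)}p .
$$
For large $N$, let $k_0$ be the largest integer with $2^{k_0}\leq N/\log^6N$. Let $\cR$ be the range (maximum minus minimum) of a standard Brownian bridge on $[0,1]$. Its law is Kuiper's distribution \cite{Kuiper}, and $\PP(\cR>x)$ is the right hand side of (\ref{eq:intro3}).

The following Lemma is a uniform version of the Gaussian limit for $\log|P|$ obtained in \cite{TW} and \cite{TW2}.

\begin{lemma}\label{lem:potential}
With probability $1-O(1/N)$ the following hold.
\begin{enumerate}
\item[(a)] The nodes are at mutual distance at least $N^{-3}$. Every $z\in\T$ is within arc length $2\eta$ of a point $z'\in\Omega$ with $|U(z)-U(z')|\leq1$.
\item[(b)] $\|U_k\|_\infty\leq C\sqrt{2^{-k}N\log N}$ for $0\leq k\leq k_0$, and $\|U-\sum_{k\leq k_0}U_k\|_\infty\leq C\log^4N$.
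\end{enumerate}
Moreover, $\osc U/(\pi\sqrt N)$ converges in distribution to $\cR$.
\end{lemma}

\begin{proof}
The separation in (a) follows from the union bound. Given it, suppose $|z-z_j|<\eta$, and move $z$ to the nearest point $z'\in\T$ with $|z'-z_j|=\eta$. Then $z'\in\Omega$. The $j$--th term of $U$ is unchanged, and every other term changes by $O(N^{-13})$.

For fixed $z$, $U_k(z)$ is a sum of $N$ i.i.d. centered terms that are bounded by $1$ and have variance at most $2^{-k}$. The terms of $U-\sum_{k\leq k_0}U_k$ are bounded by $C\log N$, have mean $O(\eta)$, and have second moment $O(2^{-k_0})$ by Parseval's identity. All these sums are Lipschitz in $z$ with constant $O(N^{17})$. Bernstein's tail inequality and the union bound over $N^{18}$ equally spaced points give (b).

Since $U_k$ has degree less than $2^{k+1}$, its norm $\|U_k\|_\infty$ is at most twice its maximum modulus over $C2^k$ equally spaced points. The same tail inequality therefore gives
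$$
\E\|U_k\|_\infty\leq C\sqrt{(k+1)2^{-k}N}+C(k+1).
$$
Hence $\limsup_NN^{-1/2}\sum_{m<k\leq k_0}\E\|U_k\|_\infty\to0$ as $m\to\infty$. The central limit theorem applies to any fixed number of Fourier coefficients. By (b) and \cite[Theorem 4.2]{Bil}, $N^{-1/2}U(e^{i\theta})$ thus converges in distribution, in the uniform norm, to
$$
G(\theta):=\sum_{p=1}^\infty\frac{\xi_p\cos p\theta+\xi_p'\sin p\theta}{\sqrt2\,p}.
$$
Here $\xi_p,\xi_p'$ are independent standard Gaussians, and the series converges uniformly when summed in dyadic groups. For $0\leq t\leq1$,
$$
\E\big(G(\theta+2\pi t)-G(\theta)\big)^2=\sum_{p=1}^\infty\frac{1-\cos2\pi pt}{p^2}=\pi^2t(1-t).
$$
So $(G(2\pi t)-G(0))/\pi$ is a standard Brownian bridge, and the last claim follows.
\end{proof}

\subsection{Upper Bound}

For $W\geq2$ the product formula for a single Lagrange polynomial is no longer available. However, a product formula holds for determinants of their block components.

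\begin{lemma}\label{lem:minor}
Let $s:=\sum_a\min I_a$. For every set $J$ of $W$ indices there is a number $c_J$, independent of $z$, such that
$$
\det\big(\Pi_a\ell_j(z)\big)_{a\leq W,\,j\in J}=c_J\,z^s\prod_{i\notin J}(z-z_i).
$$
\end{lemma}

\begin{proof}
The determinant is $z^s$ times a polynomial of degree at most $\sum_a(|I_a|-1)=N-W$. At each of the $N-W$ nodes $z_i$ with $i\notin J$, the rows add up to $(\ell_j(z_i))_{j\in J}=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Lambda$ be a union of $W$ blocks, with arbitrary lengths and positions. For any nodes on $\T$, inequality (\ref{eq:intro2}) holds for all $x,y\in\T$ other than the nodes. If the nodes are i.i.d. and uniform, then with probability $1-O(1/N)$,
\begin{equation}\label{eq:upper}
\log\frac1{\lambda_1}\geq\frac2W\osc U-C\log N .
\end{equation}
If in addition $W=o(\sqrt N/\log N)$, then for every $t>0$,
$$
\liminf_{N\to\infty}\PP\Big(\lambda_1\leq\exp\big(-2\pi t\sqrt N/W\big)\Big)\geq\PP(\cR>t).
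$$
\end{theorem}

\begin{proof}
We may assume that $\V$ is invertible. Let $\omega(z)$ be the volume of the $W$ vectors $(\Pi_a\ell_j(z))_{j\leq N}$. These are the images under $(\sqrt N\,\V)^{-1}$ of the vectors obtained from $X(z)$ by keeping the coordinates in one block and setting the others to zero. The latter vectors are orthogonal, with norms in $[1,\sqrt N]$. The singular values of $(\sqrt N\,\V)^{-1}$ lie in $[1/N,(N\lambda_1)^{-1/2}]$. Hence
$$
N^{-W}\leq\omega(z)\leq\lambda_1^{-W/2}\quad\text{on }\T .
$$
By Lemma \ref{lem:minor}, $\omega(z)^2=|P(z)|^2\sum_J|c_J|^2\prod_{j\in J}|z-z_j|^{-2}$. With $\delta:=\min_j|y-z_j|$ we obtain
$$
\lambda_1^{-W/2}\geq\omega(x)\geq\Big(\frac\delta2\Big)^W\Big|\frac{P(x)}{P(y)}\Big|\,\omega(y)\geq\Big(\frac\delta{2N}\Big)^W\Big|\frac{P(x)}{P(y)}\Big|,
$$
which is (\ref{eq:intro2}). By Lemma \ref{lem:potential}(a) we can choose $x,y\in\Omega$ with $U(x)-U(y)\geq\osc U-2$, and this gives (\ref{eq:upper}). The last claim follows from the convergence in Lemma \ref{lem:potential}.
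\end{proof}

\subsection{Matching Lower Bound and Limit Law}\label{sec:sharp}

We now fix $W$ and $c\in(0,1]$, and assume that
\begin{equation}\label{eq:bands}
\Lambda\subset[0,N/c],\qquad|I_a|\geq cN,\qquad\mathrm{dist}(I_a,I_{a'})\geq cN\quad(a\neq a').
\end{equation}
In this subsection constants may depend on $c$ and $W$, and $N$ is large. We first construct a polynomial of low degree whose modulus is close to $e^{-U/W}$.

\begin{lemma}\label{lem:Q}
On the event of Lemma \ref{lem:potential} there is a polynomial $Q$ of degree $O(N/\log N)$ such that, on $\T$,
$$
\log|Q|=-U/W+O(\log^4N),\qquad|\partial^iQ|\leq(3N^2)^i|Q|\quad(i\geq0).
$$
\end{lemma}

\begin{proof}
Let $m_k:=\lfloor2^{-k}N/\log^2N\rfloor$ and
$$
Q:=\prod_{k=0}^{k_0}f_k^{m_k},\qquad f_k(z):=z^{2^{k+1}}\Big(1-\frac{U_k(z)}{Wm_k}\Big).
$$
Each $f_k$ is a polynomial of degree at most $2^{k+2}\leq N$, so $\deg Q=O(N/\log N)$. By Lemma \ref{lem:potential}(b), $|U_k|/m_k=O(\log^{-1/2}N)$ and $U_k^2/m_k=O(\log^3N)$. Therefore $m_k\log|f_k|=-U_k/W+O(\log^3N)$, and summing over $k$ gives the first estimate.

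Since $1/2\leq|f_k|\leq3/2$ on $\T$, Bernstein's inequality for polynomials gives $|\partial^if_k|\leq(3N)^i|f_k|$. There are $\sum m_k\leq N$ factors in $Q$, so the second estimate follows from the Leibniz rule.
\end{proof}

The next Lemma says that polynomials of degree well below $N$ are controlled by their values at the nodes.

\begin{lemma}\label{lem:sampling}
With probability $1-O(1/N)$, for every polynomial $F$ of degree less than $(1-c/2)N$ and every set $J$ of at most $W$ indices,
$$
\|F\|_\infty\leq e^{C\log^3N}\max_{i\notin J}|F(z_i)| .
$$
\end{lemma}

\begin{proof}
Divide $\T$ into $m:=\lfloor N/\log^2N\rfloor$ equal arcs. By Chernoff's inequality and Lemma \ref{lem:potential}(a), we may assume that each arc contains at least $(1-c/4)N/m$ nodes and that the nodes are $N^{-3}$--separated. From each arc choose exactly $n:=\lceil(1-c/2)N/m\rceil$ nodes with index outside $J$. Let $Y$ be the set of chosen nodes, so that $|Y|>\deg F$.

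The function $u$ has mean $O(\eta)$ and total variation $O(\log N)$. Comparing each term with the average over its arc, we get
$$
\Big|\sum_{y\in Y}u(z\bar y)\Big|\leq Cn\log N\leq C\log^3N\qquad(z\in\T).
$$
We use this both at $z$ and at $y\in Y$, and obtain $\prod_{y'\in Y\setminus\{y\}}|z-y'|/|y-y'|\leq e^{C\log^3N}$. The claim follows from the classical Lagrange interpolation formula on $Y$.
\end{proof}

From now on we work on the event $\mathcal E$ where the conclusions of Lemmas \ref{lem:potential} and \ref{lem:sampling} hold and $\|\B\|\leq N^{16}$. By Proposition \ref{prop:weights} with $M=N/c$ and Markov's inequality, $\PP(\mathcal E)=1-O(1/N)$.

Apply $\Pi_a$ to each coordinate of the vector $r$ in (\ref{eq:K}), and put
$$
r_a:=\Pi_ar,\qquad K_0:=\max_a\max_\T\|Qr_a\|,\qquad\rho_a:=Qr_a/K_0 .
$$
Then $\|\rho_a\|\leq1$ on $\T$. Since $\Pi_a$ commutes with $\partial$, equation (\ref{eq:ode}) gives $\partial r_a=r_a\B$, with the same matrix $\B$ for all blocks. We use this and the gaps between the blocks to show that vectors $\rho_a(x)$ which are not too small are far from being linearly dependent.

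\begin{lemma}\label{lem:separate}
Let $x\in\T$, let $0<\epsilon\leq1/N$, and let $\mathsf A\subset\{1,\dots,W\}$ be non--empty. If $\|\rho_a(x)\|\geq\epsilon$ for all $a\in\mathsf A$, then $\vol(\rho_a(x):a\in\mathsf A)\geq\epsilon^{C\log N}$.
\end{lemma}

\begin{proof}
Let $H:=\sum_{a\in\mathsf A}\xi_a\rho_a$, where the $\xi_a$ are constants with $\max|\xi_a|=|\xi_{a_0}|=1$. It is enough to prove that $\|H(x)\|\geq\epsilon^{C\log N}$, since this bounds from below all the singular values of the matrix with rows $\rho_a(x)$.

The exponents of $\rho_a$ lie in $I_a':=I_a+[0,\deg Q]$. These intervals are contained in $[0,M']$, where $M':=2N/c$, and their mutual distances are at least $cN/2$. For an integer $d$, consider the Bernstein polynomial
$$
q(k):=\sum_i\binom di\Big(\frac k{M'}\Big)^i\Big(1-\frac k{M'}\Big)^{d-i},
$$
where the sum is over those $0\leq i\leq d$ with $\mathrm{dist}(iM'/d,I_{a_0}')<cN/4$. The moduli of its coefficients add up to at most $3^d$. By Hoeffding's inequality, $q$ is within $2e^{-dc^4/32}$ of $1$ on $I_{a_0}'$, and within the same distance of $0$ on the other $I_a'$. The Fourier coefficients of each $\rho_a$ have norm at most $1$. So we can choose $d\leq C\log(1/\epsilon)$ such that
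$$
\|q(\partial)H-\xi_{a_0}\rho_{a_0}\|\leq2(M'+1)e^{-dc^4/32}\leq\epsilon/2\quad\text{on }\T .
$$
On the other hand, $H=Qh$ where $\partial^ih=h\B^i$. Lemma \ref{lem:Q} and the Leibniz rule give $\|\partial^iH(x)\|\leq(2N^{16})^i\|H(x)\|$. Therefore
$$
\epsilon/2\leq\|q(\partial)H(x)\|\leq(6N^{16})^d\,\|H(x)\|,
$$
which is the required bound.
\end{proof}

\begin{lemma}\label{lem:volume}
We have $\max_\T\vol(\rho_1,\dots,\rho_W)\geq\exp(-C\log^{W+2}N)$.
\end{lemma}

\begin{proof}
Let $v_n$ be the maximum of $\vol(\rho_a(z):a\in\mathsf A)$ over $z\in\T$ and $|\mathsf A|=n$. By the choice of $K_0$ we have $v_1=1$ and $v_n\leq1$.

Let $n<W$. By the Cauchy--Binet formula there are a set $\mathsf A$ of $n$ blocks and a set $J$ of $n$ coordinates such that the minor $F:=\det(\rho_{a,j})_{a\in\mathsf A,\,j\in J}$ satisfies $\|F\|_\infty\geq N^{-n/2}v_n$. At least one block is missing from $\mathsf A$. So $F$ is a power of $z$ times a polynomial of degree at most
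$$
\sum_{a\in\mathsf A}|I_a|+n\deg Q\leq(1-c)N+O(N/\log N).
$$
By Lemma \ref{lem:sampling} there is $i\notin J$ with $|F(z_i)|\geq\epsilon:=e^{-C\log^3N}v_n$.

All the rows of the minor have norm at most $1$. By Hadamard's inequality, at $z_i$ each row has norm at least $\epsilon$. The same holds for the sum of the rows, since replacing one row by this sum leaves the determinant unchanged. However,
$$
\sum_{a=1}^W\rho_{a,j}(z_i)=Q(z_i)\,w_j\ell_j(z_i)/K_0=0\qquad(j\in J).
$$
Hence some $a'\notin\mathsf A$ has $\|\rho_{a'}(z_i)\|\geq\epsilon/W$. We apply Lemma \ref{lem:separate} to $\mathsf A\cup\{a'\}$ at the point $z_i$, and obtain
$$
\log\frac1{v_{n+1}}\leq C\log N\,\Big(\log\frac1{v_n}+\log^3N\Big).
$$
The claim follows by induction on $n$.
\end{proof}

We have now collected what is needed to show that Theorem \ref{thm:upper} is sharp.

\begin{theorem}\label{thm:limit}
Fix $W\geq1$ and $c\in(0,1]$. Let $\Lambda$ be a union of $W$ blocks satisfying (\ref{eq:bands}), and let the nodes be i.i.d. and uniform on $\T$. Then with probability $1-O(1/N)$,
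\begin{equation}\label{eq:sharp}
\log\frac1{\lambda_1}=\frac2W\osc U+O(\log^{W+3}N),
\end{equation}
where the constants depend only on $c$ and $W$. Consequently, as $N\to\infty$,
$$
\frac W{2\pi\sqrt N}\,\log\frac1{\lambda_1}\ \Rightarrow\ \cR ,
$$
and (\ref{eq:intro3}) holds.
\end{theorem}

\begin{proof}
We work on $\mathcal E$. Multiplying the columns by the weights $w_j$ only changes the numbers $c_J$ in Lemma \ref{lem:minor}. So there is $c_*>0$, independent of $z$, such that
$$
\vol(r_1,\dots,r_W)\leq c_*\eta^{-W}e^U\ \text{ on }\T,\qquad\vol(r_1,\dots,r_W)\geq c_*2^{-W}e^U\ \text{ on }\Omega .
$$
By Lemma \ref{lem:Q}, $|Q|^We^U=\exp(O(\log^4N))$. Thus at every point of $\Omega$, the volume of $\rho_1,\dots,\rho_W$ is at least $\exp(-C\log^4N)$ times its maximum over $\T$. Replacing $\rho_1$ by $\rho_1+\dots+\rho_W$ does not change this volume. Lemma \ref{lem:volume} and Hadamard's inequality therefore give, on $\Omega$,
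$$
e^{-C\log^{W+3}N}\leq\vol(\rho_1,\dots,\rho_W)\leq\|\rho_1+\dots+\rho_W\|=\frac{|Q|\sqrt K}{K_0}\leq W .
$$
It follows that
$$
\log K=\frac2WU+2\log K_0+O(\log^{W+3}N)
$$
on $\Omega$. This extends to all of $\T$ by Lemma \ref{lem:potential}(a), because $|\partial\log K|\leq2/\eta$ by (\ref{eq:ode}). Finally, (\ref{eq:HS}) and $w_j^2=K(z_j)$ give
$$
\frac1{\lambda_1}\leq\frac{N\int K}{\min_jK(z_j)}\leq N\exp(\osc\log K).
$$
Together with (\ref{eq:upper}) this proves (\ref{eq:sharp}). The limit law follows from Lemma \ref{lem:potential}.
\end{proof}

\begin{remark}
The potential $U$ does not depend on $\Lambda$. Let $\lambda_1^\circ$ be the minimum eigenvalue for the classical matrix with the same nodes. Under (\ref{eq:bands}), Theorem \ref{thm:limit} gives $W\log\lambda_1=\log\lambda_1^\circ+O(\log^{W+3}N)$ with probability $1-O(1/N)$. For example, for even $N$, shifting the upper half of the exponents $0,\dots,N-1$ by $N/2$ replaces the minimum eigenvalue by its square root, up to a factor $\exp(O(\log^5N))$.
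\end{remark}

\begin{remark}
We do not know whether the two logarithms in Theorem \ref{thm:all} can be removed. In particular, the Theorem does not reach the scale $\exp(-N^{1/2+o(1)})$ for exponentially growing sequences such as $k_p=2^p$. We also do not know how far the limit law of Theorem \ref{thm:limit} extends when $W$ grows with $N$. In that regime we have proved only the bounds of Theorems \ref{thm:all} and \ref{thm:upper}.
\end{remark}

\end{document}
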